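# WHEN DEPTH FOLDING IS LOOPING: A SHARP THRESHOLD FOR STAGED RESIDUAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cyclic depth folding trains $P$ distinct blocks on a ring, starting from every block and making $L$ passes. Does this amount to looping one shared block? We settle the question for staged residual networks. Their stream holds $r$ levels of features, every block can advance every level, activations are positively homogeneous, and each weight matrix is penalized by its squared spectral norm. The answer changes at $r/L=\pi/\sqrt2$, whatever the data. Below this ratio, for large $L$ and $P$ and any convex loss, every folded network is matched or beaten by one wider looped block. Above it, for large $r$ and $LP/r$, no nonzero network with identical blocks is even a local minimum. When $L,P\to\infty$ with $\log P=o(L)$, the same ratio decides whether distinct blocks lower the norm needed by standard looping, and folding needs asymptotically no more norm than standard looping. For a $p$-th power penalty with $p>1$, the threshold is $\pi(p-1)/\sqrt p$. The proofs rest on a sharp Hölder-type inequality for ordered points on a ring. The results concern objectives and their minimizers, and do not cover training dynamics or full Transformers.

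## 1 INTRODUCTION

Looped models apply a short list of blocks several times (Dehghani et al., 2019; Geiping et al., 2025). Möbius Learning places the blocks on a ring and trains them from all starting points, so that no block has a fixed depth (Zhu, 2026; Anonymous, 2026). With common data, its objective is unchanged when the blocks are rotated. This suggests that training may simply make them alike.

The available evidence does not decide the matter. Anonymous (2026) find that one shared core performs worse than folding, but that core also has fewer parameters. Their population analysis starts from identical blocks, which gradient descent with all starting points then keeps identical.

**Question:** *Once width is no constraint, when does a folded network gain anything from having distinct blocks?*

We study a network in which depth roles are explicit. Role $i$ turns level-$(i-1)$ features into level-$i$ features, and every block has a separate weight matrix for each of the $r$ roles. The objective is free to spread a role over the ring or to concentrate it on a few blocks. Which choice wins depends on $r/L$, the number of roles that an average pass must carry.

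Our contributions are:

- **A sharp threshold for implicit looping.** With a squared spectral-norm penalty, and for large networks, exact sharing is optimal below $r/L=\pi/\sqrt2$ and unstable above it (Theorem 1). The first half needs a convex loss and allows a wider shared block. For scalar-output linear networks with ordinary weight decay, it holds at every width and forces the blocks to be equal (Corollary 1).
- **The cost of serving several roles.** In the limit described in the abstract, computing a function from all starting points needs asymptotically the same norm as computing it from one. A single shared block achieves that norm exactly when $r/L$ is at most the threshold (Theorem 2).
- **An inequality on the ring.** We find the asymptotically sharp range in which ordered random points on a ring obey a Hölder inequality with a fixed exponent (Theorem 3).

## 2 METHODOLOGY

### 2.1 Staged Residual Networks

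**Levels and blocks.** The residual stream is $h=(h^0,\dots,h^r)$, where $h^i$ has $n_i$ rows (channels) and $T$ columns (tokens). Level $h^0=E(x)$ is a fixed embedding of the input, and the other levels start at zero. Block $j\in\mathbb Z_P$ performs the simultaneous updates

$$h^i\leftarrow h^i+A_{i,j}\,\sigma_i(h^{i-1}),\qquad i=1,\dots,r. \tag{1}$$

The activation $\sigma_i$ applies a fixed map $\mathbb R^T\to\mathbb R^{H\times T}$ to each row and stacks the results. This map may depend on $x$, and must satisfy $\sigma_i(cv)=c\,\sigma_i(v)$ for $c\ge0$. Examples include ReLU, reading the current and previous token, and mixing tokens with untrained attention weights computed from $x$. The dimensions $n_0,n_r$ are fixed, and $n_1,\dots,n_{r-1}$ are the *widths*.

**Entrances and passes.** Let $K=LP\ge r$. From entrance $s\in\mathbb Z_P$, the network applies blocks $s,s+1,\dots,s+K-1$ and outputs $f_s(x)=h^r/\binom Kr$.

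**Exact sharing.** A network is *shared* if $A_{i,j}=W_i$ for all $j$. By Lemma C.1, every entrance then computes the feed-forward network

$$f_W(x)=W_r\,\sigma_r\big(\cdots W_1\,\sigma_1(E(x))\big). \tag{2}$$

The model therefore contains all bias-free ReLU networks of depth $r$.

### 2.2 Objectives

Fix $p>1$ and $\lambda>0$, and let $\|\cdot\|$ be the spectral norm. The penalty is

$$\mathcal N(A)=\frac1P\sum_{i=1}^r\sum_{j\in\mathbb Z_P}\|A_{i,j}\|^p. \tag{3}$$

The case $p=2$ is spectral-norm regularization (Yoshida & Miyato, 2017). Let $\mathcal R(f)=\mathbb E\,\ell(f(x),y)$ be a finite empirical or population risk. Folding and standard looping minimize

$$\mathcal J_{\rm fold}=\frac1P\sum_s\mathcal R(f_s)+\lambda\mathcal N,\qquad \mathcal J_{\rm std}=\mathcal R(f_0)+\lambda\mathcal N. \tag{4}$$

**Representation costs.** For a function $f$, let $\mathcal C_{\rm std}(f)$ be the infimum of $\mathcal N$ over networks of any widths with $f_0=f$. Define $\mathcal C_{\rm fold}(f)$ by requiring $f_s=f$ for all $s$, and $\mathcal C_{\rm shared}(f)$ by requiring a shared network. Then $\mathcal C_{\rm std}\le\mathcal C_{\rm fold}\le\mathcal C_{\rm shared}$.

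## 3 THEORETICAL UNDERSTANDING OF IMPLICIT LOOPING

### 3.1 The Threshold

Define

$$\nu_p=\frac{\pi(p-1)}{\sqrt p},\qquad\text{so that }\ \nu_2=\frac{\pi}{\sqrt2}\approx2.22. \tag{5}$$

**Theorem 1 (When folding is looping).**

**(a)** *For each $\nu\in(0,\nu_p)$ there is an $N$ such that the following holds whenever $L,P\ge N$ and $r\le\nu L$. For any data and any loss convex in the prediction, every network has a shared network, with widths at most $PK$ times its own, whose value of $\mathcal J_{\rm fold}$ is no larger. The value is strictly smaller unless all the norms $\|A_{i,j}\|$ are equal. If $\nu$ is below a smaller constant depending only on $p$, then $P\ge2$ suffices.*

**(b)** *For each $\nu>\nu_p$ there is an $N$ such that the following holds whenever $r\ge\nu L$, $r\ge N$ and $K/r\ge N$. For any data, loss and widths, no nonzero shared network is a local minimum of $\mathcal J_{\rm fold}$. This remains true with the Frobenius norm in (3).*

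In both parts, $N$ depends only on $\nu$ and $p$. Part (a) has no error term, and it is specific to folding. Under standard looping, no nonzero shared network is a local minimum for any $r,P\ge2$, however large $L$ is (Remark C.5).

**Corollary 1 (Equal weights under weight decay).** *Take $p=2$ and the Frobenius norm in (3), identity activations, $T=n_r=1$, a convex loss, and any fixed widths. In the range of Theorem 1(a), every global minimizer of $\mathcal J_{\rm fold}$ has identical blocks. In the range of Theorem 1(b), no nonzero local minimizer does.*

### 3.2 Interference between Roles

Does requiring all entrances to work make a function more expensive? The next result compares the three schemes on both sides of the threshold.

**Theorem 2 (Representation costs).** *Let $L,P\to\infty$ with $r/L\to\nu\in(0,\infty)$ and $\log P=o(L)$. Uniformly over all $f$ with $0<\mathcal C_{\rm shared}(f)<\infty$:*

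**(a)** *$\mathcal C_{\rm fold}(f)/\mathcal C_{\rm std}(f)\to1$.*

**(b)** *If $\nu\le\nu_p$, then $\mathcal C_{\rm shared}(f)/\mathcal C_{\rm std}(f)\to1$.*

**(c)** *If $\nu>\nu_p$, then $\liminf\,\mathcal C_{\rm shared}(f)/\mathcal C_{\rm std}(f)$ is greater than $1$ and at least $e^{-p}\nu$.*

Below the threshold, all three schemes have the same limiting cost. Above it, folding keeps the whole saving that standard looping obtains from specialized blocks, and this saving grows without bound in $\nu$.

### 3.3 Where the Constant Comes From

A *profile* is a tuple $a=(a_1,\dots,a_r)$ of functions $a_i:\mathbb Z_P\to[0,\infty)$, where $a_i(j)$ is the strength of role $i$ in block $j$. Norms on $\mathbb Z_P$ use the uniform probability measure. Let $t_1<\dots<t_r$ be a uniformly random $r$-subset of $\{0,\dots,K-1\}$, and define the gains

$$G_s(a)=\mathbb E\prod_{i=1}^ra_i(s+t_i),\qquad \bar G(a)=\frac1P\sum_sG_s(a). \tag{6}$$

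Appendix C.1 reduces the comparison of networks to these gains. Theorem 1(a) then follows from the next inequality.

**Theorem 3 (Ring inequality).** *In the range of Theorem 1(a), every profile satisfies*

$$\bar G(a)\le\prod_{i=1}^r\|a_i\|_p. \tag{7}$$

*If no $a_i$ vanishes identically, equality holds only when every $a_i$ is constant. In the range of Theorem 1(b), the inequality fails for some profile.*

Hölder's inequality alone gives (7) only for $r\le p$. To see the constant, note that consecutive roles are separated by a nearly exponential fraction of a pass, with mean $1/\nu$. The first Fourier coefficient of this gap is $z=(1-2\pi\mathrm i/\nu)^{-1}$. A small wave whose phase advances by $\arg z$ from each role to the next pays for its norm when $(1+|z|)/(1-|z|)>p$, that is, when $\nu>\nu_p$. Most of the proof is needed to show that no other profile, however concentrated, wins earlier.

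## 4 APPLICATIONS AND IMPLICATIONS

**Sharing ablations.** A shared core can lose to folding because it is too narrow, or because it cannot specialize. In our model, extra width removes the loss in the regularized objective below the threshold. Above the threshold, a gap in representation cost remains at every width. This suggests widening the shared core as a control in such ablations.

**Core size in looped models.** Theorem 2 also applies to standard looping without folding. In its limit, with $p=2$, a core of many distinct blocks saves norm over a one-block core exactly when each pass must carry more than $\pi/\sqrt2$ roles.

## AI USE STATEMENT

The results and text were produced by a language model. The proofs have not been independently refereed or machine-checked.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendix C contains all proofs and states the two published inequalities they use.

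## A LIMITATIONS AND FUTURE WORK

The results fall short of a theorem about Transformers. We impose the division of the stream into levels, and we exclude normalization and trained softmax attention. Every block is an entrance, and Theorem 1(a) requires all entrances to see the same data distribution.

For nonlinear networks, Theorem 1(a) uses the spectral norm and may increase the widths. It forces equal norms, but it does not force equal matrices. The constant $\nu_p$ is sharp only asymptotically, and we do not identify the minimizers above it. We do not show that gradient descent finds a global minimizer, and we do not explain the test-accuracy gains reported for Möbius Learning.

## B ADDITIONAL RELATED WORK

### B.1 Looping and Symmetry

Saunshi et al. (2025) simulate several distinct layers with one larger looped block. A recent preprint (arXiv:2612.29078) gives sharp approximation rates in terms of parameters, calls and call order. Wang et al. (2026) study residual scaling for looped models. Our comparison instead concerns the norm needed for one given function, a representation cost in the sense of Dai et al. (2021).

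Nordenfors et al. (2023) show that equivariant networks can be stationary yet unstable under data augmentation. Theorem 1 locates the analogous instability for rotations of depth, and proves global optimality up to it.

### B.2 Sources of the Techniques

Lemma C.2 adapts the rescaling of homogeneous networks (Neyshabur et al., 2015) and the view of path weights as a Markov chain (Barron & Klusowski, 2018). Bounding products along a Markov chain through $L^p$-improving operators goes back to the checkerboard estimates of Guerra et al. (1975). Carlen et al. (2004) prove an inequality of the form (7) for coordinates on a sphere. The sharp analytic input is due to Lieb (1983) and Beckner (1993). What we add is the reduction from folded networks, the threshold, and an exact inequality on a discrete ring with a fixed number of passes.

## C THEORY: REDUCTIONS AND PROOFS

**Proof roadmap.** Subsection C.1 reduces networks to profiles. Subsections C.2 and C.3 prove the ring inequality, and C.4 applies it. Subsection C.5 proves instability, and C.6 proves Theorem 2. Constants $c,C>0$ may change between lines and depend only on $p$ and $\nu$ unless stated otherwise.

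### C.1 From Networks to Profiles

Let $h^i(s,t)$ be level $i$ after $t$ steps from entrance $s$. For a profile $a$, define scalars $\alpha_i$ by $\alpha_0\equiv1$ and the parallel recursion

$$h^i(s,t)=\sum_{t'<t}A_{i,s+t'}\,\sigma_i\big(h^{i-1}(s,t')\big),\qquad \alpha_i(s,t)=\sum_{t'<t}a_i(s+t')\,\alpha_{i-1}(s,t'). \tag{8}$$

Then $\alpha_r(s,K)=\binom KrG_s(a)$.

**Lemma C.1 (Modulation).** *If $A_{i,j}=a_i(j)W_i$ for a profile $a$, then $f_s=G_s(a)f_W$.*

*Proof.* By homogeneity and induction on $i$, $h^i(s,t)$ equals $\alpha_i(s,t)$ times the output of the first $i$ layers of (2). □

**Lemma C.2 (Unfolding).** *Given any network, put $a_i(j)=\|A_{i,j}\|$. Let $\mathcal S$ be a nonempty set of entrances, and let $G$ be the mean of $G_s(a)$ over $\mathcal S$. The mean of $f_s$ over $\mathcal S$ is computed by a shared network with $\|W_i\|\le G^{1/r}$ and widths at most $PK$ times the original ones.*

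*Proof.* By (8) and induction, $\alpha_i(s,t)=0$ implies $h^i(s,t)=0$. This settles the case $G=0$.

Otherwise, draw $s\in\mathcal S$ and $0\le t_1<\dots<t_r<K$ with probability proportional to $\prod_ia_i(s+t_i)$. Call this law $\mathbb Q$. Put $\omega_i=(s,t_i)$, let $\omega_{r+1}$ be a constant, and let $\mathbb Q_i$ be the law of $\omega_i$. For $\omega=(s,t)$ in the support of $\mathbb Q_i$, define

$$y_{i-1}(\omega)=\frac{h^{i-1}(s,t)}{\alpha_{i-1}(s,t)},\qquad \bar A_i(\omega)=\frac{A_{i,s+t}}{a_i(s+t)}.$$

Let $y_r$ be the mean of $f_s$ divided by $G$.

Given $\omega_{i+1}=(s,t)$ with $i<r$, the value $t_i=t'<t$ has probability $a_i(s+t')\alpha_{i-1}(s,t')/\alpha_i(s,t)$. Also, $\mathbb Q_r(s,t')=a_r(s+t')\alpha_{r-1}(s,t')/(|\mathcal S|\binom KrG)$. Hence (8) and homogeneity give

$$y_i(\omega_{i+1})=\mathbb E_{\mathbb Q}\big[\bar A_i(\omega_i)\,\sigma_i(y_{i-1}(\omega_i))\,\big|\,\omega_{i+1}\big],\qquad 1\le i\le r.$$

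Stack the matrices $\sqrt{\mathbb Q_{i+1}(\omega)}\,y_i(\omega)$ into $X_i$. Then $X_i=W_i\,\sigma_i(X_{i-1})$, where $W_i$ has blocks

$$W_i[\omega',\omega]=\frac{\mathbb Q(\omega_i=\omega,\ \omega_{i+1}=\omega')}{\sqrt{\mathbb Q_i(\omega)\,\mathbb Q_{i+1}(\omega')}}\ \bar A_i(\omega).$$

For stacked vectors $v,v'$, the Cauchy–Schwarz inequality gives

$$\langle v',W_iv\rangle\le\mathbb E_{\mathbb Q}\left[\frac{|v'(\omega_{i+1})|}{\sqrt{\mathbb Q_{i+1}(\omega_{i+1})}}\cdot\frac{|v(\omega_i)|}{\sqrt{\mathbb Q_i(\omega_i)}}\right]\le|v'|\,|v|.$$

So $\|W_i\|\le1$. The matrix $\sigma_1(X_0)$ is a fixed isometry applied to $\sigma_1(E(x))$, and we absorb this isometry into $W_1$. Finally, multiply every $W_i$ by $G^{1/r}$. □

### C.2 A Sobolev Inequality on the Ring

We use two published results.

**Sharp Sobolev inequality on the circle** (Lieb, 1983; Beckner, 1993). For $2<q<\infty$ and normalized measure,

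$$\|\varphi\|_q^2\le\sum_{l\in\mathbb Z}\gamma_{|l|}\,|\hat\varphi(l)|^2,\qquad \gamma_l=\prod_{n=0}^{l-1}\frac{n+1-1/q}{n+1/q}. \tag{9}$$

It extends from real to complex $\varphi$ because $\|\varphi\|_q^2\le\|\mathrm{Re}\,\varphi\|_q^2+\|\mathrm{Im}\,\varphi\|_q^2$.

**Trace inequality** (Lieb & Thirring, 1976). For positive semidefinite matrices $M,D$ and $b\ge1$,

$$\operatorname{tr}\,(M^{1/2}DM^{1/2})^b\le\operatorname{tr}(M^bD^b). \tag{10}$$

Index the Fourier modes of $\mathbb Z_P$ by $-P/2<k\le P/2$. Put $u_k=\frac P\pi|\sin\frac{\pi k}P|$, so that $2|k|/\pi\le u_k\le|k|$.

**Lemma C.3.** *For $2<q<\infty$ there is a $C_q$ such that every $\varphi:\mathbb Z_P\to\mathbb C$ satisfies*

$$\|\varphi\|_q^2\le\sum_k\big(1+(q-2+C_qP^{-2/q})\,u_k\big)\,|\hat\varphi(k)|^2.$$

*Proof.* Since $\gamma_{l+1}-\gamma_l=(q-2)\gamma_l/(ql+1)$, induction gives $\gamma_l\le1+(q-2)l$. Taking logarithms in (9) also gives $\gamma_l=O_q(l^{1-2/q})$ for $l\ge1$.

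Extend $\varphi$ to a step function on $P$ equal arcs, which preserves its $L^q$ norm. For $k\ne0$ and $l\equiv k\pmod P$, its Fourier coefficient at $l$ has squared modulus $|\hat\varphi(k)|^2u_k^2/l^2$. Its coefficients at nonzero multiples of $P$ vanish.

Apply (9). The frequency $l=k$ contributes a weight of at most $1+(q-2)u_k$. The other frequencies congruent to $k$ have $|l|\ge P/2$ and contribute $O_q(u_k^2P^{-1-2/q})=O_q(u_kP^{-2/q})$. □

### C.3 Proof of the Ring Inequality

It suffices to treat $r=\lfloor\nu L\rfloor$. Indeed, a uniform subset of smaller size is obtained by keeping uniformly chosen ranks of a uniform $r$-subset. Its gain is therefore an average of gains of profiles padded with constant functions $1$. Below, $o(1)$ refers to $\min(L,P)\to\infty$ and is uniform over profiles.

**Step 1: a trace formula.** Allow complex profiles. Let $S$ be the shift $(S\varphi)(j)=\varphi(j+1)$, and let $D_i$ be multiplication by $a_i$. Put $g_i=t_{i+1}-t_i$ for $i<r$ and $g_r=K-(t_r-t_1)$. Given these gaps and the block $s+t_1$, there are $g_r$ choices of $(s,t_1)$. Since $S^K=I$,

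$$P\binom Kr\bar G(a)=\sum_{\substack{g_1+\dots+g_r=K\\ g_i\ge1}}g_r\operatorname{tr}(D_1S^{g_1}\cdots D_rS^{g_r})=[\xi^K]\operatorname{tr}\big(D_1\xi SR\cdots D_r\xi SR\cdot R\big),$$

where $R=(I-\xi S)^{-1}$.

A term whose gaps do not sum to a multiple of $P$ has zero trace. The last trace is thus a function of $\xi^P$, and Cauchy's formula can be taken over the arc $\xi=\varrho e^{\mathrm iy/P}$, $|y|\le\pi$. Choose $\varrho=(K-r)/(K+1)$ and write $Z=(1-\xi)R$. Then

$$\bar G(a)=\int_{-\pi}^{\pi}w(y)\operatorname{tr}(D_1SZ\cdots D_rSZ\cdot Z)\,dy,\qquad w(y)=\frac{\xi^{r-K}(1-\xi)^{-r-1}}{2\pi P\binom Kr}. \tag{11}$$

Put $\beta=\sqrt\varrho/(P(1-\varrho))$ and $\langle y\rangle=2P|\sin\frac y{2P}|$. We have $\beta\to1/\nu$, $\varrho^P\to e^{-\nu}$, and

$$|1-\varrho e^{\mathrm iy/P}|^2=(1-\varrho)^2\big(1+\beta^2\langle y\rangle^2\big). \tag{12}$$

Stirling's formula gives $w(0)=(1+o(1))\beta\sqrt{r/2\pi}$. By (12), $|w(y)|=w(0)(1+\beta^2\langle y\rangle^2)^{-(r+1)/2}$. Laplace's method then yields

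$$\int_{-\pi}^\pi|w(y)|\,dy=1+o(1). \tag{13}$$

**Step 2: a dominating multiplier.** The operator $Z$ has Fourier multipliers $z_k=(1-\xi)/(1-\xi e^{2\pi\mathrm ik/P})$, with $z_0=1$. The function $\langle\cdot\rangle$ is 1-Lipschitz and $\langle2\pi k\rangle=2\pi u_k$. So for $k\ne0$ and $|y|\le\delta\le1$, (12) gives

$$|z_k|^{-2}\ge\frac{1+\beta^2(2\pi u_k-\delta)^2}{1+\beta^2\delta^2}. \tag{14}$$

Choose $p_1\in(1,p)$ with $\nu<\nu_{p_1}$, and put $q=2p_1/(p_1-1)$. Then $q(q-2)=(2\pi/\nu_{p_1})^2$. For $u\ge1$ it follows that

$$\frac{1+(2\pi u/\nu)^2}{(1+(q-2)u)^2}\ge\frac{1+(2\pi u/\nu)^2}{1+(2\pi u/\nu_{p_1})^2}\ge1+c.$$

The right side of (14), divided by $(1+\kappa u_k)^2$, is continuous in $(u_k,\beta,\delta,\kappa)$ for $\kappa>0$, including at $u_k=\infty$. Moreover, $u_k\ge u_1\to1$. By compactness there are constants $\delta>0$, $\kappa>q-2$ and $\mu<1$ such that, for large $L$ and $P$,

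$$|z_k|\le m_k:=\frac{\mu}{1+\kappa u_k}\qquad(k\ne0,\ |y|\le\delta). \tag{15}$$

Put $m_0=1$, and let $M$ be the operator with multipliers $m_k$. For a function $v$ on $\mathbb Z_P$, let $B(v)=M^{1/2}D_vM^{1/2}$. For large $P$, Lemma C.3 gives

$$\|M^{1/2}\varphi\|_q^2\le|\hat\varphi(0)|^2+\mu\sum_{k\ne0}|\hat\varphi(k)|^2.$$

Since $1/p_1+2/q=1$, Hölder's inequality and the min–max principle bound the two largest eigenvalues of $B(v)$ for $v\ge0$:

$$\lambda_1(B(v))\le\|v\|_{p_1},\qquad \lambda_2(B(v))\le\mu\|v\|_{p_1}. \tag{16}$$

Let $p_0=\min(p_1,2)$, and write $\|\cdot\|_{S_b}$ for Schatten norms. The sum $\sum_km_k^{p_0}$ is bounded independently of $P$. Apply (10) with $b=p_0$ to the positive and negative parts of $\mathrm{Re}\,v$ and $\mathrm{Im}\,v$. For every complex $v$, this gives

$$\|B(v)\|_{S_2}\le\|B(v)\|_{S_{p_0}}\le C\|v\|_{p_0}. \tag{17}$$

**Step 3: a bound for every profile.** For $|y|\le\delta$, both $SZ$ and $SZ^2$ have the form $M^{1/2}UM^{1/2}$ with $\|U\|\le1$. Hölder's inequality for Schatten norms bounds the trace in (11) by $\prod_i\|B(a_i)\|_{S_r}$.

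For the remaining $y$, use $R=(1-\xi^P)^{-1}\sum_{g=0}^{P-1}\xi^gS^g$. Each entry of $R$ has modulus equal to its value at $y=0$ times $(1-\varrho^P)/|1-\varrho^Pe^{\mathrm iy}|$. This factor is at most $1-c$ for $\delta\le|y|\le\pi$. The integrand in (11) contains $r+1$ copies of $R$. Its modulus is therefore at most $(1-c)^{r+1}$ times the integrand at $y=0$ for the profile $|a|$.

Together with (13) and $w(0)=O(\sqrt r)$, this proves

$$|\bar G(a)|\le(1+o(1))\prod_i\|B(a_i)\|_{S_r}+e^{-cr}\prod_i\|B(|a_i|)\|_{S_r}. \tag{18}$$

For $a_i\ge0$, (16) and (17) give $\|B(a_i)\|_{S_r}^r\le(1+C\mu^{r-2})\|a_i\|_{p_1}^r$. Hence every nonnegative profile satisfies

$$\bar G(a)\le(1+o(1))\prod_i\|a_i\|_{p_1}. \tag{19}$$

**Step 4: the slack between $p_1$ and $p$.** We may assume that no $a_i$ vanishes, and normalize to $\mathbb Ea_i=1$. Put $b_i=a_i-1$ and $\Delta=\sum_i\|b_i\|_{p_0}^2$.

For $b\ge-1$ we have $(1+b)^{p_0}\ge1+p_0b+c\min(b^2,|b|^{p_0})$. Let $J_i=\mathbb E\min(b_i^2,|b_i|^{p_0})$. Splitting at $|b_i|=1$ shows that $\|b_i\|_{p_0}^{p_0}\le J_i^{p_0/2}+J_i$, and so $J_i\ge\frac14\min(\|b_i\|_{p_0}^2,1)$. Consequently,

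$$\sum_i\log\|a_i\|_p\ge\sum_i\log\|a_i\|_{p_0}\ge c\min(\Delta,1).$$

Interpolation between $L^1$ and $L^p$ gives $\|a_i\|_{p_1}\le\|a_i\|_p^\vartheta$ with a fixed $\vartheta<1$. Thus, for a fixed $c_0>0$,

$$\prod_i\|a_i\|_{p_1}\le e^{-c_0\min(\Delta,1)}\prod_i\|a_i\|_p. \tag{20}$$

For any fixed $\Delta_0>0$, (19) and (20) prove (7) strictly whenever $\Delta\ge\Delta_0$ and $L,P$ are large.

**Step 5: nearly constant profiles.** Let $0<\Delta\le\Delta_0$. Put $v_i=b_i/\sqrt\Delta$ and $e_i=\|v_i\|_{p_0}$, so that $\sum_ie_i^2=1$. Consider

$$\Phi(\tau)=\bar G(1+\tau v_1,\dots,1+\tau v_r),\qquad B_i(\tau)=M+\tau B(v_i).$$

Since $s+t_i$ is uniform on $\mathbb Z_P$, we have $\Phi(0)=1$ and $\Phi'(0)=0$.

Let $\tau$ be complex with $|\tau|\le\tau_0$, a small constant. Split $B_i(\tau)$ into blocks along the constants and their orthogonal complement. The corner entry is $1$. By (17), the off-diagonal blocks have norm at most $d=C|\tau|e_i$, and the remaining block has norm at most $\mu+d$. Therefore

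$$1\le\|B_i(\tau)\|\le1+\frac{d^2}{1-\mu-d}\le1+C|\tau|^2e_i^2.$$

The second singular value of $B_i(\tau)$ is at most $(1+\mu)/2$, and its $S_2$ norm is bounded. Hence $\prod_i\|B_i(\tau)\|_{S_r}\le(1+o(1))\prod_i\|B_i(\tau)\|$.

Next, $B(|1+\tau v_i|)\preceq M+\tau_0B(|v_i|)$ and $\|M\|_{S_r}^r=1+o(1)$. The second product in (18) is thus at most $Ce^{C\sum_ie_i}\le Ce^{C\sqrt r}$. For some positive $\eta=o(1)$, we conclude that

$$|\Phi(\tau)|\le(1+\eta)\prod_i\|B_i(\tau)\|\le C\qquad(|\tau|\le\tau_0). \tag{21}$$

Cauchy's estimates give $\Phi(\tau)=1+\Phi_2\tau^2+O(|\tau|^3)$ for $|\tau|\le\tau_0/2$.

For real $\tau$, the norm $\|B_i(\tau)\|$ is the top eigenvalue. By the Schur complement formula it equals $1+Q_i\tau^2+O(|\tau|^3e_i^3)$, with $0\le Q_i\le Ce_i^2$. With $Q=\sum_iQ_i$, this gives

$$\prod_i\|B_i(\tau)\|=1+Q\tau^2+O(|\tau|^3).$$

Evaluating (21) at $\tau=\eta^{1/3}$ shows that $\Phi_2\le Q+C\eta^{1/3}$. Now take $\tau=\sqrt\Delta$, so that $B_i(\tau)=B(a_i)$. By (16), and because $\|a_i\|_{p_1}\ge1$,

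$$\bar G(a)\le\big(1+C(\eta^{1/3}+\sqrt\Delta)\,\Delta\big)\prod_i\|a_i\|_{p_1}.$$

Choose $\Delta_0$ small, and then $L,P$ large, so that the prefactor is at most $1+c_0\Delta/2$. By (20), inequality (7) holds strictly. □

**Arbitrary $P\ge2$.** Let $\nu\le1$ and $L\to\infty$. Uniformly in $P$, we have $\beta\in[1/(2\nu),2/\nu]$, and $\varrho^P$ stays in a compact subset of $(0,1)$. Fix $p_1\in(1,p)$, and take $\kappa=q-2+C_q$, $\mu=1/2$ and $\delta=\nu$. Since $u_k\ge2/\pi$, the right side of (14) is at least $\pi^2u_k^2/(20\nu^2)$. So (15) holds when $\nu$ is small in terms of $p$. The rest of the proof is unchanged.

### C.4 Proofs of Theorem 1(a) and Corollary 1

**Theorem 1(a).** Apply Lemma C.2 with $\mathcal S=\mathbb Z_P$. The resulting shared network computes the mean of the $f_s$, so its risk is at most $\frac1P\sum_s\mathcal R(f_s)$ by convexity. By (7) and the inequality of arithmetic and geometric means, its penalty is at most

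$$r\,\bar G(a)^{p/r}\le r\prod_i\|a_i\|_p^{p/r}\le\sum_i\|a_i\|_p^p=\mathcal N(A). \tag{22}$$

Equality throughout requires all $a_i$ to be constant and equal. □

**Corollary 1.** The second claim is Theorem 1(b). For the first, let $A$ be a global minimizer and put $a_i(j)=\|A_{i,j}\|_F$. Its mean predictor is given by the row vector

$$\bar w=\mathbb E\,[A_{r,s+t_r}\cdots A_{1,s+t_1}],$$

where $s$ is uniform, and $|\bar w|\le\bar G(a)$. A shared network with rank-one matrices computes this predictor at any widths, with penalty $r|\bar w|^{2/r}$. Optimality therefore forces equality in $|\bar w|\le\bar G(a)$ and in (22).

So all the norms equal one number $\alpha$, and $|\bar w|=\alpha^r$. If $\alpha=0$, we are done. Otherwise $\bar w$ is an average of vectors of length at most $|\bar w|$, so every product in the average equals $\bar w$.

Fix $i$ and $j$. Since $K>r$, some choice of $(s,t_1,\dots,t_r)$ has $s+t_i\equiv j$ and remains admissible when $t_i$ is increased by one. Let $u^\top$ be the product of its factors to the left of position $i$. Let $v$ be the product of those to the right, applied to $\bar w^\top$. Then $\|uv^\top\|_F\le\alpha^{2r-1}$ and

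$$\langle A_{i,j},uv^\top\rangle=\langle A_{i,j+1},uv^\top\rangle=\alpha^{2r}.$$

Equality in the Cauchy–Schwarz inequality gives $A_{i,j}=A_{i,j+1}$. □

### C.5 Instability above the Threshold

For $\nu>0$, put $z(\nu)=(1-2\pi\mathrm i/\nu)^{-1}$. From (5),

$$\nu>\nu_p\iff\frac{1+|z(\nu)|}{1-|z(\nu)|}>p. \tag{23}$$

**Lemma C.4.** *In the range of Theorem 1(b), there is a smooth curve of profiles $a(\tau)$ with $a(0)\equiv1$ such that $G_s(a(\tau))=1$ for all $s$, and $\sum_i\|a_i(\tau)\|_p^p<r$ for small $\tau\ne0$.*

*Proof.* It suffices to show that any sequence of parameters with $r\ge\nu L$, $r\to\infty$ and $K/r\to\infty$ has a subsequence along which the claim holds. Let $k=\lfloor r/(\nu L)\rfloor$ and $\zeta=e^{2\pi\mathrm ik/P}$. Along a subsequence, $r/(kL)\to\nu'\in[\nu,2\nu]$. Then $k/P\to0$, so eventually $\zeta^2\ne1$. Write $z=z(\nu')$ and $\psi=\arg z$.

*A direction.* For nonnegative integers $x_1,\dots,x_n$, the probability that $t_{i+1}-t_i>x_i$ for all $i\le n$ is $\binom{K-\sum x_i}{r}/\binom Kr$. So any fixed number of gaps, multiplied by $r/K$, converge to independent standard exponential variables. For fixed $i\le l$, it follows that $\mathbb E\,\zeta^{t_l-t_i}\to z^{l-i}$.

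Let $\chi_i=d_1e^{-\mathrm i\psi i}$ for $1\le i\le n$, let $\chi_i=d_2e^{-\mathrm i\psi i}$ for $n<i\le2n$, and let $\chi_i=0$ afterwards. As a Hermitian form in $(d_1,d_2)\in\mathbb C^2$, the quantity $\mathbb E|\sum_i\chi_i\zeta^{t_i}|^2$ converges to a limit that is at least

$$\Big(n\,\frac{1+|z|}{1-|z|}-C\Big)\big(|d_1|^2+|d_2|^2\big).$$

By (23), for a large fixed $n$ it eventually exceeds $p\sum_i|\chi_i|^2$ for all $(d_1,d_2)\ne0$.

Choose $(d_1,d_2)\ne0$ with $\mathbb E\sum_i\chi_i\zeta^{t_i}=0$, and put $b_i(j)=\mathrm{Re}(\chi_i\zeta^j)$. Then $\sum_i\mathbb E\,b_i(s+t_i)=0$ for each fixed $s$. With $s$ uniform,

$$\mathbb E\Big(\sum_ib_i(s+t_i)\Big)^2>p\sum_i\|b_i\|_2^2. \tag{24}$$

*Keeping all entrances exact.* At $a\equiv1$, the derivative of $(G_s)_s$ with respect to $a_1$ is a circulant matrix. Its eigenvalues are $\mathbb E\,\omega^{t_1}$, where $\omega^P=1$. The probabilities $\pi_t=\Pr(t_1=t)=\binom{K-1-t}{r-1}/\binom Kr$ are nonincreasing, and $\pi_0>\pi_1$ because $r\ge2$. For $\omega\ne1$,

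$$\mathrm{Re}\big[(1-\omega)\,\mathbb E\,\omega^{t_1}\big]=\sum_{t\ge1}(\pi_{t-1}-\pi_t)(1-\mathrm{Re}\,\omega^t)>0. \tag{25}$$

The circulant is therefore invertible. The direction $b$ lies in the kernel of the full derivative. By the implicit function theorem, there is a curve $a_i(\tau)=1+\tau b_i+\tau^2b_i'+O(\tau^3)$ on which every $G_s$ equals $1$.

*The penalty.* The coefficient of $\tau^2$ in the identity $\bar G(a(\tau))=1$ gives

$$\sum_i\mathbb Eb_i'=-\sum_{i<l}\mathbb E\,b_i(s+t_i)\,b_l(s+t_l).$$

Expanding the $p$-th powers, we obtain

$$\sum_i\|a_i(\tau)\|_p^p=r+\frac{p\tau^2}2\Big[p\sum_i\|b_i\|_2^2-\mathbb E\Big(\sum_ib_i(s+t_i)\Big)^2\Big]+O(\tau^3).$$

The bracket is negative by (24). □

The curve violates (7), by the inequality of arithmetic and geometric means. This completes the proof of Theorem 3.

**Proof of Theorem 1(b).** Take a nonzero shared network $W$. If the norms $\|W_i\|$ are unequal, scale a largest matrix by $1-\tau$ and a smallest by $(1-\tau)^{-1}$. This preserves $f_W$ and lowers the penalty for small $\tau>0$. If the norms are equal, put $A_{i,j}=a_i(\tau)(j)\,W_i$ with the curve of Lemma C.4. By Lemma C.1 every $f_s$ is unchanged, and the penalty drops. Only homogeneity of the norm was used. □

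**Remark C.5 (Standard looping).** For $r,P\ge2$, (25) shows that $t_1\bmod P$ is not uniform. So some mean-zero function $b$ has $\mathbb E\,b(t_1)>0$. Take $a_1=(1+\tau b)/(1+\tau\,\mathbb E\,b(t_1))$ and $a_i\equiv1$ for $i>1$. This preserves $f_0$ and lowers the penalty at first order if $W_1\ne0$. If $W_1=0$, shrink the other matrices instead.

### C.6 Proof of Theorem 2

For integers $n,m\ge0$, define

$$V(n,m)=\max_{\|a_i\|_p\le1}\ \sum_{0\le t_1<\dots<t_n<m}\ \prod_{i=1}^na_i(t_i),\qquad \Gamma=\Big(V(r,K)\Big/\binom Kr\Big)^{p/r},$$

with $V(0,m)=1$. Constant profiles show that $\Gamma\ge1$.

Lemma C.2 with $\mathcal S=\{0\}$ and the last inequality of (22) give $\mathcal C_{\rm shared}\le\Gamma\,\mathcal C_{\rm std}$. Conversely, rescale a shared network so that its matrices have equal norms, which does not increase its penalty. For a profile with $\|a_i\|_p\le1$ and $G=G_0(a)>0$, the weights $A_{i,j}=G^{-1/r}a_i(j)W_i$ compute $f_W$ from entrance $0$. Their penalty is at most $G^{-p/r}$ times the original. Hence

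$$\mathcal C_{\rm shared}(f)=\Gamma\,\mathcal C_{\rm std}(f). \tag{26}$$

If $G_s(a)$ does not depend on $s$, the same weights also bound $\mathcal C_{\rm fold}$.

**Part (a).** Let $a_1$ and $a_r$ be the indicator of block $P-1$. Every entrance visits this block exactly $L$ times. Strictly between the first and last visits lie $K'=K-P-1$ steps, starting at block $0$. So $G_s$ does not depend on $s$. Choosing the middle roles optimally gives $\binom KrG_s\ge V(r-2,K')$, and therefore

$$1\le\frac{\mathcal C_{\rm fold}}{\mathcal C_{\rm std}}\le\Big(\frac{V(r,K)}{V(r-2,K')}\Big)^{p/r}.$$

We bound the ratio in three steps.

1. Summing freely over the last two times gives $V(r,K)\le K^2\,V(r-2,K)$.
2. Hölder's inequality gives $V(l,P+1)\le(2P)^l/(l!)^{1-1/p}$.
3. Insert a constant role at each of the $n+1$ possible ranks, and sum the results. This gives $V(n+1,K')\ge\frac{K'-n}{n+1}V(n,K')$.

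Now split $V(r-2,K)$ according to the number $l$ of times that fall in the last $P+1$ steps:

$$V(r-2,K)\le\sum_lV(r-2-l,K')\,V(l,P+1)\le V(r-2,K')\sum_{l\ge0}\frac{\big(2Pr/(K'-r)\big)^l}{(l!)^{1-1/p}}.$$

The last sum is bounded because $Pr/(K'-r)\to\nu$. Hence $\mathcal C_{\rm fold}/\mathcal C_{\rm std}\le(CK^2)^{p/r}$, which tends to $1$ since $\log P=o(L)$.

**Part (b).** Fix $\epsilon>0$ and put $L'=\lceil(1+\epsilon)L\rceil\ge L+1$. With $L'$ passes, the path from every entrance contains $L$ complete passes in the standard order. Since $r/L'\to\nu/(1+\epsilon)<\nu_p$, Theorem 3 gives $V(r,K)\le\binom{L'P}{r}$. Thus

$$\Gamma\le\Big(\frac{L'P-r}{K-r}\Big)^p\to(1+\epsilon)^p.$$

Let $\epsilon\to0$ and apply (26).

**Part (c), linear growth.** We may assume $\nu>1$. Put $m=\lfloor K/r\rfloor\le P$. Let $a_i$ equal $(P/m)^{1/p}$ on the residues of $[(i-1)m,im)$, and zero elsewhere. Then $V(r,K)\ge m^r(P/m)^{r/p}$. Since $\binom Kr\le(eK/r)^r$, we get $\liminf\Gamma\ge e^{-p}\nu$.

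**Part (c), a gap for every $\nu>\nu_p$.** Put $z=z(\nu)$, $\psi=\arg z$ and $\zeta=e^{2\pi\mathrm i/P}$. By (23), we can fix $n$ with

$$2\sum_{1\le i<l\le n}|z|^{l-i}>(p-1)\,n.$$

For $i\le n$ and small $\delta>0$, let $a_i(j)=1+\delta\,\mathrm{Re}(e^{-\mathrm i\psi i}\zeta^j)$. Then

$$\Pi:=\prod_{i\le n}\|a_i\|_p=1+\tfrac14(p-1)n\,\delta^2+O(\delta^3).$$

For gaps $g=(g_1,\dots,g_n)$ and uniform $\theta\in\mathbb Z_P$, define

$$\Phi(g)=\mathbb E_\theta\prod_{i\le n}a_i(\theta+g_1+\dots+g_i).$$

Uniformly in $g$, we have $\Phi(g)=1+O(\delta^2)$.

Let the gaps be independent geometric variables with $\Pr(g_i=t)=(1-\varrho)\varrho^{t-1}$ and mean $\kappa K/r$. Then

$$\mathbb E\,\Phi=1+\frac{\delta^2}2\sum_{i<l}\mathrm{Re}\big[(e^{-\mathrm i\psi}\,\mathbb E\,\zeta^{g_1})^{l-i}\big]+O(\delta^3).$$

Moreover, $\mathbb E\,\zeta^{g_1}\to z(\nu/\kappa)$ uniformly for $\kappa\in[1/2,2]$. So there are $\epsilon,c_1>0$ such that, for $|\kappa-1|\le\epsilon$, all small $\delta$ and large $L,P$,

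$$\mathbb E\,\Phi\ge(1+c_1\delta^2)\,\Pi. \tag{27}$$

Divide the roles into $m=\lfloor r/n\rfloor$ consecutive windows, and make the leftover roles constant. In each window, use a copy of $a_1,\dots,a_n$ rotated by an independent uniform angle. Write $g_1=t_1+1$, $g_i=t_i-t_{i-1}$ and $\Sigma=g_1+\dots+g_r$. Averaging over the rotations gives

$$V(r,K)\,\Pi^m\ge\sum_{g:\ \Sigma\le K}\ \prod_{w=1}^m\Phi(g^{(w)}), \tag{28}$$

where $g^{(w)}$ lists the gaps of window $w$.

Reweight the geometric law of $(g_1,\dots,g_r)$ by $\prod_w\Phi(g^{(w)})/\mathbb E\,\Phi$. The windows remain independent. Under this law, $\Sigma$ has variance $O(K^2/r)$, and its mean is $\kappa K(1+O(\delta^2))$ and is continuous in $\kappa$. Fix a small $\delta$. By the intermediate value theorem, we can choose $\kappa\in[1-\epsilon,1+\epsilon]$ so that the mean equals $K(1-r^{-1/3})$.

By Chebyshev's inequality, $K(1-2r^{-1/3})\le\Sigma\le K$ with probability at least $1/2$. On this event, each gap sequence has geometric probability at most $e^{Cr^{2/3}}\varrho^{K-r}(1-\varrho)^r$, which is at most $e^{Cr^{2/3}}/\binom Kr$. The right side of (28) is therefore at least

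$$\tfrac12\,e^{-Cr^{2/3}}\binom Kr(\mathbb E\,\Phi)^m.$$

With (27), this yields $\liminf\Gamma\ge(1+c_1\delta^2)^{p/n}>1$, and (26) completes the proof. □
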